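# Round Trips Certify Parallel Tempering: a Convergence Diagnostic without Mixing Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel tempering (PT) is tuned, compared and judged to have converged by monitoring round trips between a reference distribution and the target $\pi$. The existing theory that converts round trips into Monte Carlo accuracy assumes that every local move draws an independent energy. We show that no such assumption is needed. Call a sample *stale* if its replica has not visited the reference during the last $T$ sweeps. For any target, any annealing schedule and any aperiodic local kernels, there is one set $A$ such that a polynomially long run is exponentially unlikely both to have few stale samples and to estimate $\pi(\cdot\mid A)$ badly. The set does not depend on the initialization. The mass it misses is essentially bounded by the equilibrium probability of a stale sample, and no diagnostic can exclude missed mass. We also prove that uniformly short round trips imply a spectral gap. Both results apply to slightly randomized swaps, and the first also covers unmodified swaps whenever acceptance ratios very close to one are seen to be rare. With reversible local kernels and randomized swaps the required run length is of order $T^2$, and we show that this order is optimal. The proof exchanges replicas between two independent runs by means of a signed version of the mountain climbing theorem.

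## 1 Introduction

The output of a Markov chain Monte Carlo (MCMC) algorithm is useful only if there is some reason to believe it. For the multimodal distributions of Bayesian statistics and statistical physics, mixing times are rarely known in advance, so the evidence has to come from the run itself. Standard diagnostics can reveal a failure, but passing them carries no guarantee, and detecting convergence of a general chain is computationally hard [2]. This paper gives a guarantee for the diagnostic that accompanies one of the most widely used multimodal samplers.

### 1.1 Parallel tempering and round trips

Parallel tempering [7, 10] simulates a ladder of distributions $\pi_0,\dots,\pi_N=\pi$, where $\pi_0$ can be sampled exactly. It alternates local moves at each level with swaps between neighbouring levels. A state followed through its swaps is a *replica*, and a passage of a replica from level $0$ to level $N$ and back is a *round trip*.

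Round trips are the usual measure of performance. They are used to select schedules [11] and to decide whether spin glass simulations have thermalized [1]. Syed, Bouchard-Côté, Deligiannidis and Doucet [20] base their theory of the non-reversible deterministic even-odd (DEO) scheme [16] on the round trip rate. They justify this choice by its empirical correlation with effective sample size (ESS).

The intuition is that a replica is redrawn at the reference, so that every round trip delivers a new sample. This is a proof for simulated tempering, where a visit to the reference is a regeneration [3, 8]. It is not a proof for PT. Whether a new draw reaches the target is decided by the other $N$ replicas. A ladder could therefore keep selecting samples of the wrong kind, and maintain its own bias while all its members are replaced. We will see that this really happens.

### 1.2 Existing guarantees

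The closest result is due to Surjanovic et al. [19], who bound the error of the target chain by the tail of a passage time through the ladder. They use a strong form of the efficient local exploration (ELE) assumption of [20]: one local move, from any initial law, produces an independent and correctly distributed energy. This assumption removes the selection effect just described, and it is not expected to hold exactly.

Without ELE, Doll, Dupuis and Nyquist [5] show that equidistribution of replicas over levels is *necessary* for convergence of the infinite swapping limit. Spectral gap bounds [12, 17, 18, 21] require prior information, such as a decomposition into rapidly mixing modes or bounds on the partition function. Lagged couplings [4] require additional coupled runs and control of the tail of a meeting time. To our knowledge, it has not been shown that observed round trips are *sufficient* for any form of convergence of PT with general local kernels.

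### 1.3 Overview of our contributions

Our main result, Theorem 1 in Section 3, is such a sufficiency statement. It holds out of equilibrium and assumes nothing about how well the local kernels mix. All polynomially long runs with few stale samples agree with one another, and what they estimate is the target conditioned on a fixed set. Thus such a run may miss part of the space, but it weights the remainder correctly.

Theorem 2 shows that if replicas reach the reference quickly from every configuration, then the whole PT chain has an inverse polynomial spectral gap. This gives a lower bound on ESS in terms of round trip times alone.

Section 4 describes the argument, which lets each of two replicas climb through the other's ladder. Section 5 shows that neither the conditioning nor the quadratic dependence on $T$ can be removed. Proofs are given in the appendices.

## 2 Setup and notation

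### 2.1 Parallel tempering

Let $\pi_0,\dots,\pi_N=\pi$ be distributions on a standard Borel space $\mathcal X$, with positive densities with respect to a common $\sigma$-finite measure. The usual choice is the linear path $\pi_k\propto e^{-\beta_kV}\pi_0$, but we need no relation between the $\pi_k$. A configuration is $x=(x^0,\dots,x^N)$, and $\Pi=\pi_0\otimes\dots\otimes\pi_N$. We use the same symbol for a distribution and its density.

Norms and inner products are those of $L^2(\Pi)$. We write $\pi_A=\pi(\cdot\mid A)$ and $\mathrm{TV}(\mu,\mu')=\sup_B|\mu(B)-\mu'(B)|$. The letters $C,c$ denote positive universal constants.

### 2.2 Local exploration and communication kernels

A *local move* at level $k$ applies a $\pi_k$-invariant kernel to $x^k$. The *refresh* is the local move that redraws $x^0$ from $\pi_0$.

For $1\le k\le N$, let $\sigma_k$ exchange coordinates $k-1$ and $k$. The *swap at bond $k$* replaces $x$ by $\sigma_kx$ with probability
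$$\rho\,\min\{1,r_k(x)\},\qquad r_k(x)=\Pi(\sigma_kx)/\Pi(x).$$
Here $\rho\in[1/2,1]$ is fixed, and $\rho=1$ is the standard rule.

A *sweep* is a fixed list of moves $M_1,\dots,M_m$ that contains each swap once and the refresh at least once. Its kernel is $P=M_1\cdots M_m$. For DEO, a sweep consists of an even scan and an odd scan, so $m=3N+2$. A coordinatewise local sampler can be listed as several moves.

Let $X_i$ be the configuration after $i$ moves. A trajectory also records which swaps were accepted. Its law is $\mathbb P_\nu$ when $X_0\sim\nu$, and $\mathbb P=\mathbb P_\Pi$.

### 2.3 The index process and stale samples

The *index process* $I_i$ of a replica is its level after $i$ moves. Fix an integer $T\ge1$. The sample $X^N_{mt}$ produced by sweep $t$ is *stale* if the replica carrying it was not at level $0$ at any time in $[m(t-T),mt]$. If all replicas return to the reference at least once every $T$ sweeps, no sample is stale.

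We run $T+n$ sweeps and keep the last $n$. Let $\hat s_n$ be the fraction of kept samples that are stale, and let
$$\bar f_n=\frac1n\sum_{t=T+1}^{T+n}f(X_{mt}^N).$$
The statistic $\hat s_n$ is computed from the index processes alone. We write $s_T$ for the probability that a sample is stale under the equilibrium law $\mathbb P$.

## 3 Non-asymptotic analysis of round trips

### 3.1 Model assumptions

Fix $\eta\in(0,1/2]$. Throughout we assume:

**(A1) Aperiodicity.** Every local move $M$ satisfies $\eta\langle g,g-Mg\rangle\le\|g\|^2-\|Mg\|^2$ for all $g\in L^2(\Pi)$.

This holds for every kernel that stays put with probability at least $\eta$. For a reversible kernel it says that the spectrum lies in $[\eta-1,1]$, so it holds for positive kernels such as Gibbs updates. It is not a mixing condition, since the identity kernel satisfies it.

The following optional condition gives a better rate.

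**(A2) Reversible moves.** Every local move is reversible, and $\rho\le1-\eta$.

Condition (A2) concerns single moves, so a DEO sweep satisfying it is still non-reversible. Taking $\rho=1-1/N$ costs little. In the ELE model of [20], it changes the limiting round trip rate from $(2+2\Lambda)^{-1}$ to $(4+2\Lambda)^{-1}$, where $\Lambda$ is the communication barrier.

Put $\Gamma=T/\eta$ under (A2) and $\Gamma=mT^2$ otherwise. Our rate is
$$\kappa=\frac{\eta}{m^3\Gamma^2}=\begin{cases}\eta^3/(m^3T^2)&\text{under (A2)},\\[2pt] \eta/(m^5T^4)&\text{otherwise}.\end{cases}$$

Finally, call a swap proposal a *tie* if $\rho\min\{r_k,1/r_k\}>1-\eta$, so that both the swap and its reverse are almost certain to be accepted. Let $\hat\theta_n$ be the average number of ties per kept sweep. If $\rho\le1-\eta$, there are no ties.

### 3.2 What round trips certify

**Theorem 1.** *There is a universal constant $c_0>0$ with the following property. For every sampler as above, every $T\ge1$ and every $\delta\in(0,1)$, there is a set $A\subseteq\mathcal X$ with*
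$$\pi(A)>0,\qquad \pi(\mathcal X\setminus A)\le s_T+4\delta,$$
*such that the following holds for all $n\ge1$, $H\ge0$, $\nu\ll\Pi$ and measurable $f:\mathcal X\to[0,1]$. Let*
$$G=\Big\{\log\frac{d\nu}{d\Pi}(X_0)\le H,\quad \hat\theta_n\le c_0\delta^2\kappa/\eta\Big\}.$$
*Then*

*(a)* $\ \mathbb P_\nu\big(G,\ \hat s_n\le\delta,\ |\bar f_n-\pi_A(f)|>5\delta\big)\le2\exp(H-c_0\delta^2\kappa n)$;

*(b)* $\ \mathbb P_\nu\big(G,\ |\bar f_n-\pi(f)|>\hat s_n+s_T+\delta\big)\le2\exp(H-c_0\delta^2\kappa n)$.

See Appendix E for the proof.

Part (a) bounds the probability that the diagnostic is passed and the answer is wrong. The bound involves no spectral gap, mode weight or dimension. The number $H$ is also available in practice. If all levels of a linear path start from independent draws from $\pi_0$, then
$$\log\frac{d\nu}{d\Pi}(X_0)\le\sum_{k}\beta_k\big(V(X_0^k)-\inf V\big),$$
so an upper bound on the likelihood suffices.

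The tie condition matters only when $\rho>1-\eta$, as in unmodified DEO. It is observable, and its threshold $c_0\delta^2/(m^5T^4)$ does not depend on $\eta$. If the log acceptance ratios have polynomially bounded densities along the run, an inverse polynomial $\eta$ meets it with high probability. For discrete models with frequent exact ties, one should take $\rho<1$.

The set $A$ is chosen *before* the initial law. Consequently, two sufficiently long runs that both pass the diagnostic agree to within $10\delta$, outside an event of small probability. A second run started in a mode that the first one missed must either fail the diagnostic or reproduce the first run's answers. Moreover, $A$ can miss substantial mass only if PT started from exact samples would itself produce many stale samples.

### 3.3 Spectral gap and effective sample size

Take $\nu=\Pi$ in Theorem 1(b), integrate the tail bound over $\delta$, and use $\mathbb E[\hat s_n^2]\le s_T$. This gives the following.

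**Corollary 1.** *If $\rho\le1-\eta$, then in equilibrium $\operatorname{Var}(\bar f_n)\le C\{s_T+(\kappa n)^{-1}\}$ for all $f:\mathcal X\to[0,1]$.*

When round trips are short from every configuration, we obtain a statement about the whole ladder.

**Theorem 2.** *Let $\rho\le1-\eta$. Suppose that, from every configuration, each replica visits level $0$ within $T$ sweeps with probability at least $1/2$. Then*
$$\|PF\|\le(1-c\kappa)\|F\|\qquad\text{for all }F\in L^2(\Pi)\text{ with }\Pi(F)=0.$$

See Appendix F for the proof. Summing autocovariances shows that $n$ equilibrium sweeps give an ESS of at least $c\kappa n$ for every square integrable function. For DEO under (A2), this is $c\,\eta^3n/(N^3T^2)$.

The hypothesis is not restrictive. Suppose the chain formed by the configuration and one index process has worst-case mixing time $t_*$. After $O(t_*\log(N+1))$ sweeps, the replica is at level $0$ with probability at least $1/(2N+2)$. Hence the hypothesis holds with $T=O(Nt_*\log(N+1))$.

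## 4 Exchanging replicas between two ladders

For a move $M_l$, put $c_l(dx,dy)=\Pi(dx)M_l(x,dy)$ and
$$\mathcal E_l(g)=\langle g,g-M_lg\rangle=\frac12\int(g(x)-g(y))^2\,dc_l,\qquad\mathcal E=\sum_{l=1}^m\mathcal E_l.$$
Let $u$ be a probability density with respect to $\Pi$. If $\mathcal E(\sqrt u)$ is small, then $u$ is *locally stationary* in the terminology of [13]. Such a density can be very far from $1$. Its probability of a stale sample is
$$s(u)=\mathbb E\big[u(X_{mT})\,\mathbf 1\{X^N_{mT}\text{ is stale}\}\big],$$
so that $s(1)=s_T$.

Let $\mu_u=v\pi$ be the level $N$ marginal of $u\Pi$. Define a random set $\mathbf A_u=\{v>\tau\}$, where the threshold $\tau>0$ has density $t\mapsto\pi(v>t)$. Then $\mu_u=\mathbb E[\pi_{\mathbf A_u}]$.

The key step is that there is essentially only one locally stationary target marginal with few stale samples.

**Proposition 1.** *There is a universal $C_1$ such that, for any densities $u,u'$ and independent sets $\mathbf A_u,\mathbf A'_{u'}$ constructed as above,*
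$$\mathbb E\,\mathrm{TV}\big(\pi_{\mathbf A_u},\pi_{\mathbf A'_{u'}}\big)\le s(u)+s(u')+C_1\sqrt m\,\Gamma\,\big\{\mathcal E(\sqrt u)+\mathcal E(\sqrt{u'})\big\}^{1/2}.$$
*By convexity, the right side also bounds $\mathrm{TV}(\mu_u,\mu_{u'})$.*

The proof is in Appendices A–C. To see the idea, suppose that $u$ and $u'$ are normalized indicators of two sets that PT rarely leaves. Run one ladder in each set, and record in each a replica that climbs from level $0$ to level $N$. At level $0$ the two replicas can be exchanged without leaving the sets, because the refresh can do this.

Now replay both recordings, forwards and backwards as needed, keeping the two replicas at a common level. The mountain climbing theorem (see [9]) says that they can reach the top together in this way. Each replica thereby climbs through the *other* ladder. Exchanging two states at a common level does not change the weight $\Pi\otimes\Pi$, so the exchanged pair is exactly as heavy as the recorded pair. No loss accumulates from level to level, and the pair is unlikely to cross the small boundaries of the two sets. At the top, we conclude that the two target samples are exchangeable.

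Following the climbers' route step by step would lose an extra power of $T$. We use a signed identity instead, and exploit its cancellations through the forward-backward martingale decomposition of Lyons and Zheng [14].

The second ingredient turns any event that is not too unlikely into a locally stationary density. Conditioning on the event, as done here, follows Marton [15].

**Proposition 2.** *Let $E$ be an event of the run with $\mathbb P(E)=e^{-h}>0$, and let $Q=\mathbb P(\cdot\mid E)$. Let $u$ be the average, over the kept sweeps $t$, of the density of $X_{mt}$ under $Q$. Then*
$$\mathcal E(\sqrt u)\le Cm^2\Big(\frac h{\eta n}+\mathbb E_Q[\hat\theta_n]\Big),\qquad s(u)\le\mathbb E_Q[\hat s_n]+\sqrt{\frac{Th}{2n}}.$$

See Appendix D for the proof.

## 5 Examples

### 5.1 A mode that no diagnostic detects

Let $\pi_0$ be uniform on $[0,1]$. Let $e^{-V}$ equal $1/\epsilon$ on an interval $B$ of length $\epsilon$, and $1$ elsewhere, so that $\pi(B)>1/2$. Start all levels from $\pi_0$ and use Metropolis moves with uniform proposals.

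Except with probability $O(m(T+n)\epsilon)$, no point of $B$ is ever drawn, and the run coincides with a run for $V=0$. As $\epsilon\to0$, any test of the output that accepts the latter also accepts the former. So the set $A$ in Theorem 1(a) cannot be replaced by $\mathcal X$.

### 5.2 Many round trips and one effective sample

The ESS of PT is often taken to be of the order of the number of round trips; see, e.g., [22]. This fails in general, even for a linear path with three levels.

**Proposition 3.** *For every sufficiently large $T$, there is a DEO sampler on three states, with $N=2$ and a linear path, that satisfies (A1)–(A2) with $\eta=1/2$ and has the following properties.*

*(a) From every configuration, each replica visits level $0$ within $T$ sweeps with probability at least $0.999$.*

*(b) The norm of $P$ on centred functions is at least $1-C/T^2$.*

*(c) There are an indicator $f$ and initial laws $\nu_1,\nu_2\le3\Pi$ such that, for all $n\le cT^2$,*
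$$\mathbb P_{\nu_1}\big(\hat s_n\le\tfrac1{20},\ \bar f_n\le\tfrac14\big)\ge\tfrac34,\qquad\mathbb P_{\nu_2}\big(\hat s_n\le\tfrac1{20},\ \bar f_n=1\big)\ge\tfrac34.$$

See Appendix G for the proof. Parts (b) and (c) show that the order $\kappa\asymp T^{-2}$ under (A2) is optimal in Theorem 2 and Theorem 1 respectively. In $cT^2$ sweeps, this sampler makes on average at least of order $T$ passages from the reference to the target, yet $\operatorname{Var}(\bar f_n)$ stays bounded away from zero.

## 6 Discussion

Round trips control the Monte Carlo error of PT without any model of local exploration. A ladder can remember its past for longer than any of its replicas does, but only polynomially longer. Under (A2), the worst case is exactly quadratic in $T$. The results also indicate what to report: the fraction of stale samples. An average round trip rate can conceal long periods during which the target chain is stuck.

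There are limitations. The powers of $m$ and $\eta$ are not optimized, and the bounds are too conservative to serve directly as a numerical stopping rule. We do not know whether the tie condition can be dropped when $\rho=1$. Finally, Theorem 1 concerns the target chain. Certifying estimates of the normalizing constant would require a similar statement at the intermediate levels, which we leave open.

# Supplementary material

## A Sums along the index process

Put $L=mT$, and read indices of moves modulo $m$. A *tagged trajectory* is a trajectory of $L$ moves with one replica marked. Its state is $Z_i=(X_i,I_i)$.

Each move induces a kernel $\hat M_l$ on such states. It preserves $\hat\Pi$, the product of $\Pi$ and counting measure on levels, and it is reversible when $M_l$ is. Let $\hat c_l(dz,dw)=\hat\Pi(dz)\hat M_l(z,dw)$. Let $\hat{\mathbb P}$ be the path measure started from $\hat\Pi$, which is the product of $\mathbb P$ and counting measure on replicas. For a density $u$, regarded as a function of the configuration, set
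$$\hat{\mathbb P}^u=\Big(\min_{0\le i\le L}u(X_i)\Big)\hat{\mathbb P},\qquad\hat c_l^{\,u}=\big(u(z)\wedge u(w)\big)\,\hat c_l.$$
A *form* is a measurable function with $\omega(z,w)=-\omega(w,z)$. Put $\|\omega\|_u^2=\sum_{l=1}^m\int\omega^2\,d\hat c_l^{\,u}$.

**Lemma 1.** *For every form $\omega$,*
$$\int\max_{0\le a<b\le L}\Big|\sum_{a<i\le b}\omega(Z_{i-1},Z_i)\Big|^2d\hat{\mathbb P}^u\le C\,\Gamma\,\|\omega\|_u^2.$$

*Proof.* Cauchy–Schwarz gives the bound $LT\|\omega\|_u^2$, which settles the case $\Gamma=mT^2$. Now assume (A2) and $\|\omega\|_u<\infty$. Both sides are integrals over $t>0$ of the same expressions with $u$ replaced by $\mathbf 1\{u>t\}$. We may therefore take $u=\mathbf 1_S$.

Let $R_l$ be the kernel $\hat M_l$ with every transition out of $S$ replaced by holding. It is reversible for the restriction of $\hat\Pi$ to $S$. The stationary path measure of these kernels dominates $\hat{\mathbb P}^u$, so it suffices to bound the integral under that measure.

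By (A1)–(A2), $\mathrm{Id}+\hat M_l\succeq\eta\,\mathrm{Id}$. Since $R_l$ is a compression of $\hat M_l$ plus a non-negative multiplication operator, also $\mathrm{Id}+R_l\succeq\eta\,\mathrm{Id}$. Define
$$b_l(z)=\int\omega(z,w)R_l(z,dw),\quad\phi_l=(\mathrm{Id}+R_l)^{-1}b_l,\quad\alpha_l(z,w)=\frac{\omega(z,w)-\phi_l(z)-\phi_l(w)}2.$$
Then $\int\alpha_l(z,w)R_l(z,dw)=0$ and $\omega(z,w)=\alpha_l(z,w)-\alpha_l(w,z)$. Under the stationary edge measure of $R_l$, symmetric and antisymmetric functions are orthogonal. Hence
$$\int\alpha_l^2=\frac14\int\omega^2+\frac12\int_S b_l\phi_l\,d\hat\Pi\le\frac1\eta\int\omega^2=\frac1\eta\int\omega^2\,d\hat c_l^{\,u},$$
where the last equality holds because $\omega$ vanishes on the diagonal.

The variables $\alpha_i(Z_{i-1},Z_i)$ are martingale differences. By reversibility, the variables $\alpha_i(Z_i,Z_{i-1})$ are martingale differences in reversed time. Doob's $L^2$ inequality, applied to both sequences, gives the bound $CT\eta^{-1}\|\omega\|_u^2$. ∎

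## B A signed mountain climbing inequality

A *vertex* is a triple $(x,x',k)$ consisting of two configurations and a level. Define a measure $\mathsf w$ on edges as the sum, over $1\le k\le N$, of three parts.

1. For each $l$ such that $M_l$ is not a swap involving level $k$, edges from $(x,x',k)$ to $(y,x',k)$, with measure $c_l(dx,dy)\Pi(dx')$.
2. The same edges with the roles of the two configurations reversed.
3. Edges from $(x,x',k-1)$ to $(\sigma_kx,\sigma_kx',k)$, with measure $\min\{\Pi(x)\Pi(x'),\,\Pi(\sigma_kx)\Pi(\sigma_kx')\}\,dx\,dx'$.

Let $J$ act on $(x,x',k)$ by exchanging $x^k$ and $x'^k$. Then
$$J\text{ preserves }\mathsf w.\tag{1}$$
Indeed, $J$ preserves the density $\Pi(x)\Pi(x')$. It interchanges parts 1 and 2 for local moves at level $k$, and it commutes with the other moves in those parts. It also commutes with the transition in part 3, because $(\sigma_kx)^k=x^{k-1}$.

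For a function $\Psi$ on vertices, write $\Psi_k=\Psi(\cdot,\cdot,k)$. Let $\nabla\Psi$, $\Psi_{\min}$ and $\Psi_{\max}$ denote the difference, minimum and maximum of its values at the two ends of an edge. Given densities $u,u'$, put $U(x,x',k)=u(x)u'(x')$ and
$$\mathcal D(\Psi)=\int\Psi_0^2\,U\,d(\Pi\otimes\Pi)+\int(\nabla\Psi)^2\,U_{\min}\,d\mathsf w.$$

If a tagged trajectory visits level $0$, its *ascent* is the segment from the last such visit to time $L$. There is also a backward version, in which the ascent is read backwards from the first visit to time $0$. Fix either version, and let $(x_*,j)$ be the state at which the ascent ends. Let $\mathcal V$ be the set of tagged trajectories that visit level $0$ and have $j\ge1$. Let $\mathcal V_N\subseteq\mathcal V$ consist of those with $j=N$.

**Lemma 2.** *To each trajectory in $\mathcal V_N$, whose ascent ends at $x_*'$, one can attach finitely supported signed measures $\mathrm{Out}'_1,\dots,\mathrm{Out}'_N$ on configurations, each of total mass one, with $\mathrm{Out}'_N$ the point mass at $x'_*$, such that for every bounded $\Psi$,*
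$$\int_{\mathcal V}\int_{\mathcal V_N}\Big|\int\Psi_j(x_*,x')\,\mathrm{Out}'_j(dx')\Big|^2\,d\hat{\mathbb P}^{u'}d\hat{\mathbb P}^u\le C\,\Gamma^2\,\mathcal D(\Psi).$$

*Proof.* Write $[x]$ for a point mass. A step of an ascent either stays at its level or crosses a bond. A crossing has a lower end, an upper end, and a sign, which is $+1$ upwards and $-1$ downwards. Define the following signed measures on configurations.

- $\mathrm{In}_k$ is the signed sum of the point masses at the upper ends of crossings of bond $k$.
- $\mathrm{Out}_k$, for $k<N$, is the signed sum of the point masses at the lower ends of crossings of bond $k+1$.
- $\mathrm{Stay}_k$ is the sum of $[y]-[x]$ over steps $x\to y$ that stay at level $k$.

Use primes for the second ascent. Set $\mathrm{Out}_N=0$ and $\mathrm{Out}'_N=[x_*']$. The second ascent has net crossing number one at each bond, so every $\mathrm{Out}'_k$ has mass one.

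Telescoping over each sojourn at a level $k\ge1$ gives
$$\mathrm{Out}_k-\mathrm{In}_k=\mathrm{Stay}_k-\mathbf 1_{k=j}[x_*],\qquad\mathrm{Out}'_k-\mathrm{In}'_k=\mathrm{Stay}'_k.$$
Therefore
$$\mathrm{Out}_k\otimes\mathrm{Out}'_k-\mathrm{In}_k\otimes\mathrm{In}'_k=(\mathrm{Stay}_k-\mathbf 1_{k=j}[x_*])\otimes\mathrm{Out}'_k+\mathrm{In}_k\otimes\mathrm{Stay}'_k.$$
Integrate $\Psi_k$ against this identity and sum over $k$ to obtain
$$\begin{aligned}([x_*]\otimes\mathrm{Out}'_j)\Psi_j={}&(\mathrm{Out}_0\otimes\mathrm{Out}'_0)\Psi_0+\sum_{k=1}^N(\mathrm{Stay}_k\otimes\mathrm{Out}'_k)\Psi_k+\sum_{k=1}^N(\mathrm{In}_k\otimes\mathrm{Stay}'_k)\Psi_k\\&+\sum_{k=1}^N\big\{(\mathrm{In}_k\otimes\mathrm{In}'_k)\Psi_k-(\mathrm{Out}_{k-1}\otimes\mathrm{Out}'_{k-1})\Psi_{k-1}\big\}.\end{aligned}\tag{2}$$

First consider the summand $(\mathrm{Stay}_N\otimes[x_*'])\Psi_N$. For fixed $x'_*$, it is the sum of a form along the first ascent. On $\mathcal V_N$, the distribution of $x_*'$ under $\hat{\mathbb P}^{u'}$ is dominated by $u'\Pi$. By Lemma 1, the squared integral of this summand is at most $C\Gamma\mathcal D(\Psi)$. Here and below we use that a swap involving level $k$ leaves the tag at $k$ only if it is rejected, in which case it contributes nothing.

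Once this summand is removed, each of the four terms in (2) is a double sum $\sum_e\sum_{e'}\Omega(e,e')$ over steps $e$ and $e'$ of the two ascents. In each case $\Omega$ changes sign when either step is reversed. Apply Lemma 1 to the first trajectory, with the form $\sum_{e'}\Omega(\cdot,e')$. Then use Fubini's theorem and apply Lemma 1 to the second trajectory. This bounds the squared integral of the term by
$$C\Gamma^2\sum_{l,l'}\iint\Omega^2\,d\hat c_l^{\,u}\,d\hat c_{l'}^{\,u'}.\tag{3}$$
Reading an ascent backwards only changes signs, so this covers both versions.

Each bond occurs once in a sweep. Under $\sum_l\hat c_l^{\,u}$, the lower end of a crossing of bond $k$, in either direction, therefore has density
$$2\rho\,\big(\Pi(x)\wedge\Pi(\sigma_kx)\big)\big(u(x)\wedge u(\sigma_kx)\big)\le2u(x)\Pi(x),\tag{4}$$
and so does the upper end. A pair of steps contributes to at most one value of $k$ in each term.

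For the first term, the inequality in (4) bounds the sum in (3) by $4\int\Psi_0^2U\,d(\Pi\otimes\Pi)$. For the second and third terms, it bounds that sum by twice the contributions of parts 1 and 2 of $\mathsf w$ to $\mathcal D(\Psi)$. For the fourth term, use the exact density in (4) and the fact that a product of minima is at most the minimum of the products. This bounds the sum by four times the contribution of part 3. ∎

## C Proof of Proposition 1

Write $\mathcal S=\mathcal E(\sqrt u)+\mathcal E(\sqrt{u'})$. Regard $u(x)$ and $u'(x')$ as functions on vertices, and put $\tilde u=u\circ J$, $\tilde u'=u'\circ J$ and $\tilde U=U\circ J$. Let $W$ be the integral of $(u\wedge\tilde u)(u'\wedge\tilde u')$ at level $N$ against $\Pi\otimes\Pi$. We first prove
$$1-W\le s(u)+s(u')+C\sqrt m\,\Gamma\sqrt{\mathcal S}.\tag{5}$$

We may assume that $u,u'>0$. Otherwise, replace $u$ by $(1-\epsilon)u+\epsilon$, do the same for $u'$, and let $\epsilon\to0$. This does not increase $\mathcal S$, since $(\sqrt a-\sqrt b)^2$ is jointly convex. Define
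$$\Phi=\Big(1\wedge\frac{\tilde u}u\Big)\Big(1\wedge\frac{\tilde u'}{u'}\Big),\qquad\Psi=1-\Phi.$$
Steps 1 and 2 show that $\mathcal D(\Psi)\le CN\mathcal S$.

**Step 1: the edges.** For $a,b>0$, let $d(a,b)=|a-b|/(a\vee b)=1-e^{-|\log(a/b)|}$. Then
$$(a\vee b)\,d(a,b)^2\le4(\sqrt a-\sqrt b)^2.\tag{6}$$
For a positive function $g$ on vertices, write $d(g)$ for $d$ applied to its values at the ends of an edge.

The function $\log\Phi$ is $1$-Lipschitz in each of $\log u,\log u',\log\tilde u,\log\tilde u'$. Also $t\mapsto1-e^{-t}$ is increasing and subadditive. Hence
$$|\nabla\Phi|\le\Phi_{\max}\{d(u)+d(u')+d(\tilde u)+d(\tilde u')\}.$$
Since $\Phi\le1$ and $\Phi U\le\tilde U$, we have $\Phi_{\max}^2U_{\min}\le U_{\max}\wedge\tilde U_{\max}$. By (1), it follows that
$$\int(\nabla\Psi)^2U_{\min}\,d\mathsf w\le8\int U_{\max}\{d(u)^2+d(u')^2\}\,d\mathsf w.$$
By (6), parts 1 and 2 of $\mathsf w$ contribute at most $CN\mathcal S$.

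For part 3, fix $k$ and write $p=\Pi(x)$, $q=\Pi(\sigma_kx)$, $a=u(x)$ and $b=u(\sigma_kx)$, with primes for the second configuration. We have $U_{\max}\le aa'+bb'$, and the two summands give equal integrals by symmetry under $\sigma_k$. We claim that
$$(pp'\wedge qq')\,aa'\,d(a,b)^2\le2(p\wedge q)\,a\,d(a,b)^2\,(p'a'+q'b')+4(p'\wedge q')\,a'\,d(a',b')^2\,pa.\tag{7}$$
There are three cases.

- If $p\le q$ or $q'\le p'$, then $pp'\wedge qq'\le(p\wedge q)p'$, and the first term suffices.
- If $q<p$, $p'<q'$ and $a'\le2b'$, bound the minimum by $qq'$. Again the first term suffices.
- If $q<p$, $p'<q'$ and $a'>2b'$, then $d(a',b')\ge1/2$. Bound the minimum by $pp'$, and the second term suffices.

Each of $pa$, $p'a'$ and $q'b'$ integrates to one. If $M_l$ is the swap at bond $k$, then $\int(p\wedge q)(\sqrt a-\sqrt b)^2dx=2\mathcal E_l(\sqrt u)/\rho$. So, by (6), the right side of (7) integrates to at most $C\{\mathcal E_l(\sqrt u)+\mathcal E_l(\sqrt{u'})\}$. The term with $d(u')^2$ is symmetric. Summing over bonds, part 3 contributes at most $C\mathcal S$.

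**Step 2: the reference level.** We have $\Psi\le(1-\tilde u/u)_++(1-\tilde u'/u')_+$, and
$$u\,(1-\tilde u/u)_+^2\le\min\{u,\,4(\sqrt u-\sqrt{\tilde u})^2\}.$$
Let $E_k$ denote integration of coordinate $k$ against $\pi_k$, so that $E_0$ is the refresh. Then
$$u'\le2(E_0\sqrt{u'})^2+2(\sqrt{u'}-E_0\sqrt{u'})^2.$$
The first summand has integral at most $2$. It does not involve $x'^0$, which at level $0$ is the only coordinate of $x'$ entering $\tilde u$. The second summand has integral at most $2\mathcal E(\sqrt{u'})$. Thus, at level $0$,
$$\int(1-\tilde u/u)_+^2\,U\,d(\Pi\otimes\Pi)\le16\,\mathcal E(\sqrt u)+2\,\mathcal E(\sqrt{u'}).$$
Together with the symmetric bound and Step 1, this gives $\mathcal D(\Psi)\le CN\mathcal S$.

**Step 3: the target level.** Tag the replica that is at level $N$ at time $L$. The probability measure $u(X_L)\mathbb P$ then dominates the restriction of $\hat{\mathbb P}^u$ to $\mathcal V_N$. By Cauchy–Schwarz, the difference has mass at most
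$$s(u)+\sum_{i=1}^L\mathbb E|u(X_i)-u(X_{i-1})|\le s(u)+T\sqrt{8m\,\mathcal E(\sqrt u)}.$$
The same holds for $u'$.

Now $1-W$ is the mean of $\Psi_N(X_L,X_L')\in[0,1]$ under the product of the two probability measures. It is therefore at most the sum of the two missing masses and
$$\Big(\int_{\mathcal V_N}\int_{\mathcal V_N}\Psi_N(x_*,x'_*)^2\,d\hat{\mathbb P}^{u'}d\hat{\mathbb P}^u\Big)^{1/2}\le C\Gamma\sqrt{N\mathcal S},$$
where we used Lemma 2. Since $T\le\Gamma$ and $N\le m$, this proves (5).

**Step 4: level sets.** Write $\mu_u=v\pi$ and $\mu_{u'}=v'\pi$. The integral of a minimum is at most the minimum of the integrals. Integrating out all coordinates below level $N$ therefore gives
$$\begin{aligned}W&\le\iint\big(v(z)\wedge v(z')\big)\big(v'(z)\wedge v'(z')\big)\,\pi(dz)\pi(dz')\\&=\int_0^\infty\!\!\int_0^\infty\pi(v>t,\ v'>t')^2\,dt\,dt'=\mathbb E\,\frac{\pi(\mathbf A_u\cap\mathbf A'_{u'})^2}{\pi(\mathbf A_u)\,\pi(\mathbf A'_{u'})}.\end{aligned}$$
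For sets $A,A'$ of positive mass,
$$\frac{\pi(A\cap A')^2}{\pi(A)\pi(A')}\le\frac{\pi(A\cap A')}{\pi(A)\vee\pi(A')}=1-\mathrm{TV}(\pi_A,\pi_{A'}).$$
The proposition now follows from (5). ∎

## D Proof of Proposition 2

For a swap $M_l$, let $B_l$ be the set of configurations at which the proposal is a tie. This set is invariant under the swap. For a local move, let $B_l=\emptyset$.

**Lemma 3.** *Let $g_0,\dots,g_m\in L^2(\Pi)$, and put $e_l=\int(g_{l-1}(x)-g_l(y))^2\,c_l(dx,dy)$. Then*
$$\mathcal E(g_m)\le Cm^2\sum_{l=1}^m\big(e_l/\eta+\|g_l\mathbf 1_{B_l}\|^2\big).$$

*Proof.* On each pair $\{x,\sigma_kx\}$, the swap is a reversible two-state chain with second eigenvalue $1-\rho(1+r_k\wedge r_k^{-1})$. Outside $B_l$ this is at least $\eta-1$. So the inequality in (A1) holds for functions vanishing on $B_l$. Splitting $g$ according to $B_l$, we obtain for every move
$$\mathcal E_l(g)\le\eta^{-1}\big(\|g\|^2-\|M_lg\|^2\big)+2\|g\mathbf 1_{B_l}\|^2.$$

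Put $d_l=e_l/\eta+2\|g_l\mathbf 1_{B_l}\|^2$. The identity
$$e_l=\|g_{l-1}-M_lg_l\|^2+\|g_l\|^2-\|M_lg_l\|^2\tag{8}$$
shows that $\mathcal E_l(g_l)\le d_l$. Since $\|g_l-M_lg_l\|^2\le2\mathcal E_l(g_l)$, it also gives $\|g_{l-1}-g_l\|^2\le6d_l$. Hence $\|g_l-g_m\|^2\le6m\sum_id_i$. Finally, $\mathcal E_l(g_m)\le2\mathcal E_l(g_l)+4\|g_l-g_m\|^2$. Summing over $l$ proves the lemma. ∎

We now prove the proposition. We have $\mathrm{KL}(Q\|\mathbb P)=h$. Let $u_i$ be the density of $X_i$ under $Q$.

Expand $h$ by the chain rule, once forwards and once backwards in time. Let $h_i^+$ and $h_i^-$ be the respective contributions of move $i$, so that $\sum_ih_i^\pm\le h$. Under $\mathbb P$ the trajectory is Markov in both directions. By convexity of relative entropy, conditioning on less of the trajectory can therefore only decrease these contributions. Writing $Q_{a,b}$ and $\mathbb P_{a,b}$ for the laws of the trajectory between times $a$ and $b$, we get
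$$\mathrm{KL}\big(Q_{a,b}\,\|\,u_a(X_a)\mathbb P_{a,b}\big)\le\sum_{a<i\le b}h_i^+,\qquad\mathrm{KL}\big(Q_{a,b}\,\|\,u_b(X_b)\mathbb P_{a,b}\big)\le\sum_{a<i\le b}h_i^-.\tag{9}$$

Apply (9) to a single move. The inequality $\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q)$ and the triangle inequality give
$$\int\big(\sqrt{u_{i-1}(x)}-\sqrt{u_i(y)}\big)^2\,c_i(dx,dy)\le2h_i^++2h_i^-.$$
Moreover, $\|\sqrt{u_i}\,\mathbf 1_{B_i}\|^2$ is the $Q$-probability that move $i$ is a tie. Apply Lemma 3 to each kept sweep and average, using the convexity of $u\mapsto\mathcal E(\sqrt u)$. This gives the first claim.

For the second claim, apply the backward bound in (9) to the $T$ sweeps ending at time $mt$. Pinsker's inequality gives
$$s(u_{mt})\le Q(X_{mt}^N\text{ is stale})+\Big(\frac12\sum_{m(t-T)<i\le mt}h_i^-\Big)^{1/2}.$$
Each move belongs to at most $T$ of these windows. Average over $t$, using the linearity of $s$ and Jensen's inequality. ∎

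## E Proof of Theorem 1

Call a density $u$ *admissible* if
$$s(u)\le1.1\,\delta\qquad\text{and}\qquad C_1\sqrt m\,\Gamma\sqrt{2\,\mathcal E(\sqrt u)}\le0.2\,\delta.\tag{10}$$
If there is no admissible density, take $A=\mathcal X$. Otherwise fix an admissible $u_*$.

Apply Proposition 1 with $u=u'=u_*$, and fix a suitable value $A$ of one of the two random sets. By convexity, $\mathrm{TV}(\pi_A,\mu_{u_*})\le2.4\delta$. Proposition 1 with $u'=u_*$ then shows that
$$\mathrm{TV}(\mu_u,\pi_A)\le4.8\,\delta\qquad\text{for every admissible }u.\tag{11}$$
Proposition 1 for the pair $u_*,1$ gives $\mathrm{TV}(\mu_{u_*},\pi)\le s_T+1.3\delta$. Hence $\pi(\mathcal X\setminus A)=\mathrm{TV}(\pi_A,\pi)\le s_T+3.7\delta$. The choice of $A$ involves none of $n,H,\nu,f$.

Let $E$ be any event on which $\hat\theta_n\le c_0\delta^2\kappa/\eta$, and suppose that
$$\mathbb P(E)\ge\exp(-c_0\delta^2\kappa n).\tag{12}$$
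Let $Q$ and $u$ be as in Proposition 2, so that $\mu_u(f)=\mathbb E_Q[\bar f_n]$. Since $\kappa/\eta=1/(m^3\Gamma^2)$ and $T\kappa\le1$, that proposition gives
$$\mathcal E(\sqrt u)\le\frac{Cc_0\delta^2}{m\Gamma^2},\qquad s(u)\le\mathbb E_Q[\hat s_n]+\sqrt{c_0}\,\delta.$$
For a small universal $c_0$, the second condition in (10) holds, and $s(u)\le\mathbb E_Q[\hat s_n]+0.1\delta$.

For (a), let $E$ be the event that the tie condition holds, $\hat s_n\le\delta$, and $\bar f_n>\pi_A(f)+5\delta$. Under (12), the density $u$ is admissible and $\mu_u(f)>\pi_A(f)+5\delta$. This contradicts (11), or else the absence of admissible densities.

For (b), let $E$ be the event that the tie condition holds and $\bar f_n>\pi(f)+\hat s_n+s_T+\delta$. Under (12), Proposition 1 with $u'=1$ gives $\mu_u(f)\le\pi(f)+\mathbb E_Q[\hat s_n]+s_T+0.3\delta$. This is again a contradiction.

So (12) fails in both cases, and likewise with $1-f$ in place of $f$. To finish, note that
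$$\mathbb P_\nu\Big(E,\ \log\frac{d\nu}{d\Pi}(X_0)\le H\Big)\le e^H\,\mathbb P(E).\qquad∎$$

## F Proof of Theorem 2

By density, it suffices to treat bounded $F$. Regard $F(x)$ as a function on vertices. Apply the backward version of Lemma 2 with $u=u'=1$ and $\Psi=F-F\circ J$.

The level $0$ term of $\mathcal D(\Psi)$ is at most $2\mathcal E(F)$. By (1), the edge term is at most $4\int(\nabla F)^2d\mathsf w$. In this last integral, part 1 of $\mathsf w$ contributes at most $2N\mathcal E(F)$, and part 2 contributes nothing. Part 3 contributes at most $4\mathcal E(F)$, because $\int(pp'\wedge qq')\,dx'\le p\wedge q$ in the notation of (7). Hence $\mathcal D(\Psi)\le CN\mathcal E(F)$.

Fix the second trajectory. Since $\mathrm{Out}'_j$ has mass one,
$$\int\Psi_j(x,x')\,\mathrm{Out}_j'(dx')=F(x)-G_j(x),$$
where $G_j$ does not depend on $x^j$. Consequently $\|F-G_j\|\ge\|F-E_jF\|$.

Given $X_0=x$ and $I_0=j\ge1$, the first trajectory belongs to $\mathcal V$ with probability at least $1/2$. Also $\hat{\mathbb P}(\mathcal V_N)\ge1/2$. Lemma 2 therefore gives
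$$\frac14\sum_{j=1}^N\|F-E_jF\|^2\le CN\Gamma^2\mathcal E(F).$$
In addition, $\|F-E_0F\|^2\le\mathcal E(F)$. The Efron–Stein inequality [6] states that $\operatorname{Var}_\Pi(F)\le\sum_{j=0}^N\|F-E_jF\|^2$. Thus $\operatorname{Var}_\Pi(F)\le CN\Gamma^2\mathcal E(F)$.

Finally, apply Lemma 3 with $g_m=F$ and $g_{l-1}=M_lg_l$. There are no ties, and (8) gives $\sum_le_l=\|F\|^2-\|PF\|^2$. For centred $F$, we conclude that $\|F\|^2\le C\kappa^{-1}(\|F\|^2-\|PF\|^2)$. ∎

## G Proof of Proposition 3

Let $\mathcal X=\{a,a',b\}$, and let $\epsilon$ be small. Use the following unnormalized weights.

| | $a$ | $a'$ | $b$ |
|---|---|---|---|
| $\pi_0$ | $1$ | $\epsilon^3$ | $\epsilon$ |
| $\pi_1$ | $\epsilon$ | $\epsilon$ | $1$ |
| $\pi_2$ | $\epsilon^3$ | $1$ | $1$ |

Since $\pi_1^2\propto\pi_0\pi_2$, this is a linear path with $\beta=(0,\frac12,1)$. At levels $1$ and $2$, the local move resamples the state within its block, $\{a,a'\}$ or $\{b\}$. A sweep consists of local moves, the swap at bond $1$, local moves again, and the swap at bond $2$. The local moves are orthogonal projections, so (A1)–(A2) hold with $\rho=\eta=1/2$.

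**Part (a).** Consider a replica at level $1$ at the start of a sweep. If it is in $\{a,a'\}$, then with probability at least $1/6$ both levels $0$ and $1$ hold $a$ after the local moves. If it is at $b$, the refresh draws $b$ with probability at least $\epsilon/3$. Equal states are swapped with probability $1/2$. So the replica descends with probability at least $1/12$ in the first case and $\epsilon/6$ in the second.

Now consider a replica at level $2$. Just before the swap at bond $2$, neither level $1$ nor level $2$ holds $a$ with probability at least $1/4$. The acceptance ratio is then at least $\epsilon$ if the replica is at $a'$, and at least $1$ if it is at $b$. So the replica descends with probability at least $\epsilon/8$ from $\{a,a'\}$, and at least $1/8$ from $b$.

A replica keeps its block until it reaches level $0$. Hence every replica reaches level $0$ within two sweeps with probability at least $\epsilon/96$. Taking $\epsilon=C/T$ with $C$ large proves (a).

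**Part (b).** Let $Y$ be the number of $b$'s at levels $1$ and $2$. It changes only when the swap at bond $1$ exchanges $b$ with $a$ or $a'$. From the table, this has equilibrium probability at most $4\epsilon^2$ per sweep. As $\epsilon\to0$, both $\Pi(Y=1)$ and $\Pi(Y=2)$ tend to $1/2$. The centred indicator $F$ of $\{Y=2\}$ therefore satisfies $\langle F,PF\rangle\ge(1-C\epsilon^2)\|F\|^2$.

**Part (c).** Take $f=\mathbf 1_{\{b\}}$ and $\nu_y=\Pi(\cdot\mid Y=y)$ for $y=1,2$. For small $\epsilon$, we have $\nu_y\le3\Pi$.

By (a), each sample is stale with probability at most $0.003$. Markov's inequality gives $\hat s_n\le1/20$ with probability at least $0.94$. The count $Y$ stays constant with probability at least $1-12\epsilon^2(T+n)$, which exceeds $0.9$ when $n\le cT^2$ and $T$ is large.

If $Y=2$ throughout, then $\bar f_n=1$. On the other hand,
$$\mathbb E_{\nu_1}\big[\bar f_n\,\mathbf 1\{Y=1\text{ throughout}\}\big]\le3\,\Pi(Y=1,\ x^2=b)=O(\epsilon).$$
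A final application of Markov's inequality proves (c). ∎
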